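# The Volume of Boolean Polytopes of Higher Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H$ be a family of $d$ nonempty subsets of $\{1,\dots,n\}$, each of size at most $k$, and let $K_H$ be the convex hull of the points $(\prod_{i\in S}\sigma_i)_{S\in H}$ with $\sigma\in\{\pm1\}^n$. For fixed $k$ and $\epsilon>0$, and $d\ge n^{2+\epsilon}$, we prove that the volume radius of $K_H$ is asymptotic to the least mean half-width attainable by a volume-preserving rescaling of the coordinates. No regularity or symmetry of $H$ is assumed, and the exponent 2 cannot be lowered. It follows that, for fixed $k\ge3$, the degree-$k$ analogue of the boolean quadric polytope has volume radius asymptotic to $2^{-k}\gamma_k\sqrt n$, where $\gamma_k$ is the ground-state energy of the Ising $k$-spin model. The method also shows that the quadratic assignment polytope has volume radius asymptotic to $\sqrt{2(\log n)/n}$.

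**1. Introduction.** Consider the maximization of a polynomial in $n$ binary variables,

$$\max\Big\{\sum_{S\in H}c_S\prod_{i\in S}x_i\ :\ x\in\{0,1\}^n\Big\}.\tag{1}$$

Here $H$ is a family of $d\ge2$ nonempty subsets (*edges*) of the vertex set $N:=\{1,\dots,n\}$, each of size at most $k$. Giving each monomial its own variable turns (1) into a linear program over the *multilinear polytope*

$$P_H:=\mathrm{conv}\Big\{\Big(\prod_{i\in S}x_i\Big)_{S\in H}\ :\ x\in\{0,1\}^n\Big\}$$

(see Del Pia and Khajavirad (2017)). With $\pm1$ variables, and $\sigma_S:=\prod_{i\in S}\sigma_i$, we get instead

$$K_H:=\mathrm{conv}\{(\sigma_S)_{S\in H}\ :\ \sigma\in\{\pm1\}^n\}.$$

The two are affinely equivalent when $H$ is *down-closed*, that is, contains every nonempty subset of each of its edges. We write $P_{n,k}$ for $P_H$ when $H$ consists of all nonempty sets of size at most $k$. Thus $P_{n,2}$ is the boolean quadric polytope.

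Lee and Morris (1994) proposed judging a relaxation $Q$ of a polytope $P$ by its volume. For a convex body $K\subset\mathbf R^d$, define the *volume radius* and the *mean half-width* by

$$r(K):=\Big(\frac{\mathrm{vol}_d(K)}{\mathrm{vol}_d(B^d)}\Big)^{1/d},\qquad \omega(K):=\int_{|c|=1}\max_{x\in K}\,\langle c,x\rangle\,d\psi(c),$$

where $B^d$ is the unit ball and $\psi$ is the uniform probability measure on its boundary. Their distance $\rho(Q,P):=r(Q)-r(P)$ stands in for the average objective gap $\bar h(Q,P):=\omega(Q)-\omega(P)$, and they raised the question of relating the two for combinatorial polytopes. Urysohn's inequality says that $r\le\omega$. Speakman, Yu and Lee (2017) point out that the use of volume rests on the hope that the bodies are round enough for $r$ to be a good proxy for $\omega$.

Ko, Lee and Steingrímsson (1997) found the volume of the standard relaxation of $P_{n,2}$, and asked about the volume of the integer hull. Lee and Skipper (2020) and Lee (2026) obtained exact results for several classes of sparse graphs. Avis, Devroye and Deza (2026) found the leading behavior of the logarithm of the volume of the cut polytope. In degree three, Giladi et al. (2017) estimated volume ratios of projective tensor products up to constant factors, which covers $K_H$ for the complete tripartite $H$ with equal parts. For a general convex body, the theorem of Figiel, Tomczak-Jaegermann and Pisier gives $\omega=O(r\log d)$ after a volume-preserving linear map (see Pisier (1989)). The cross-polytope shows that an unbounded loss can occur.

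We show that asymptotically nothing is lost for $K_H$, whatever the structure of $H$, once there are somewhat more than $n^2$ edges. For a positive vector $a$, let $aK$ be the image of $K$ under coordinatewise multiplication by $a$, and let

$$\omega^*(H):=\min\Big\{\omega(aK_H)\ :\ \prod_{S\in H}a_S=1\Big\}.$$

Theorem 6 states that, with an absolute constant $C$,

$$1-C\,(n^2/d)^{1/(40k)}\log d\ \le\ \frac{r(K_H)}{\omega^*(H)}\ \le\ 1 .$$

For fixed $k$ and $d\ge n^{2+\epsilon}$, the volume radius is therefore determined by the expected optimal value of a random instance with suitable variances. In that range, a gap in volume radius between $K_H$ and any convex relaxation certifies an average objective gap, asymptotically at least as large, for those instances.

Section 2 gives an analytic criterion for $r$ to be close to $\omega$, and Section 3 verifies it for $K_H$. In Section 4 we find the asymptotic value of $r(P_{n,k})$ for fixed $k\ge3$, and show that the corresponding statement is false for $k=2$. Section 5 treats quadratic assignment.

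Throughout, $G$ is a standard Gaussian vector, and $|\cdot|$ is the Euclidean norm of a vector, matrix or tensor. We put

$$w(K):=\mathbb E\max_{x\in K}\langle G,x\rangle=\omega(K)\,\mathbb E|G|,$$

and recall that $\sqrt{d-1}\le\mathbb E|G|\le\sqrt d$. The maximum of $\ell$ centered Gaussians of variance at most $v$ has mean at most $\sqrt{2v\log\ell}$. Logarithms are natural unless marked otherwise. Implied constants in Sections 2 and 3 are absolute.

**2. A Criterion for Volume.** We first show that a body has nearly the volume of the unit ball if it has nearly the same mean width and comes close to most points of the sphere.

**Lemma 1.** *Let $\delta\ge d^{-1/2}$, and let $L\supset d^{-2}B^d$ be a convex body with $w(L)\le(1+\delta)\sqrt d$ and $\mathbb E\,\mathrm{dist}(G/\sqrt d,L)^2\le\delta^2$. Then $r(L)\ge1-O(\delta\log d)$.*

*Proof:* We may assume that $\delta\le1/10$. The set $L+2\delta B^d$ contains $G/\sqrt d$ with probability at least $3/4$, and hence so does the centered ball of the same volume. By Chebyshev's inequality, $|G|^2\le d-2\sqrt d$ has probability at most $1/2$. Therefore $r(L+2\delta B^d)\ge1-2\delta\ge e^{-3\delta}$.

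Let $v_j$ be the mixed volume of $j$ copies of $L$ and $d-j$ copies of $B^d$, divided by $\mathrm{vol}(B^d)$. Steiner's formula gives

$$e^{-3\delta d}\le\sum_{i=0}^d\binom di(2\delta)^iv_{d-i}.\tag{2}$$

We have $v_d=r(L)^d$ and $v_1=\omega(L)\le e^{2\delta}$. Alexandrov's inequality says that $v_j\le v_1^j$, and monotonicity of mixed volumes gives $v_{d-i}\le d^{2i}v_d$ (see Schneider (2014)).

For $i\ge20\delta d$ we have $\binom di(2\delta)^i\le(e/10)^i\le e^{-i}$. These terms of (2) sum to at most $2e^{-18\delta d}\le\frac12e^{-3\delta d}$. The others sum to at most $e^{2\delta d}d^{40\delta d}v_d$. Hence $v_d\ge\frac12e^{-5\delta d}d^{-40\delta d}$, and we take $d$-th roots. ∎

We use the following facts about Hermite expansions (see Nourdin and Peccati (2012), Chapter 2). Let $f:\mathbf R^d\to\mathbf R^d$ be smooth, with $f$ and each of its derivatives bounded, and put $A_j:=\mathbb E\,D^jf(G)$. Then $f(G)$ is an orthogonal sum $\sum_{j\ge0}f_j(G)$, where

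$$f_0=A_0,\qquad f_1(g)=A_1g,\qquad \mathbb E|f_j(G)|^2=|A_j|^2/j!\,.$$

Moreover, for $0<t<1$, the function $g\mapsto\mathbb Ef(tg+\sqrt{1-t^2}\,G)$ has the expansion $\sum_jt^jf_j$. Isolating the linear term by this semigroup is also the idea behind Pisier's estimate.

**Proposition 2.** *Let $\log d\le M\le\sqrt d$, and let $K\supset d^{-2}B^d$ be a convex body with $w(K)\le1+3/M$. Suppose that a function $f$ as above takes its values in $K$ and satisfies*

$$A_0=0,\qquad|dA_1-I|^2\le\frac{4d}{M^2},\qquad\sum_{2\le j\le M^2}\frac{d\,|A_j|^2}{j!}\le\frac1{M^2}.\tag{3}$$

*Then $\sqrt d\,r(K)\ge1-O((\log d)/M)$.*

*Proof:* We may assume that $M\ge2$. Let $t:=1-1/M$ and $\Phi(g):=\mathbb Ef(tg+\sqrt{1-t^2}\,G)$. By convexity, $\Phi$ takes its values in $K$. We have

$$\mathbb E|\Phi(G)-G/d|^2=|tA_1-I/d|^2+\sum_{j\ge2}t^{2j}|A_j|^2/j!\,.$$

Since $0\in K$, every $x\in K$ has $|x|\le\sqrt{2\pi}\,w(K)=O(1)$. So the terms with $j>M^2$ sum to $O(e^{-2M})=O(d^{-2})$. By (3), the whole expression is $O(1/(dM^2))$. Now apply Lemma 1 to $L=\sqrt d\,K$, with $\delta$ a constant multiple of $1/M$. ∎

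The next lemma allows us to ignore a small number of coordinates.

**Lemma 3.** *Let $1\le u\le d$. Suppose that the convex body $L\subset\mathbf R^{d+u}$ contains a ball of radius $d^{-2}$ and lies in a ball of radius $d$. Then its projection $L'$ to $\mathbf R^d$ satisfies $\log r(L)=\log r(L')+O(u(\log d)/d)$.*

*Proof:* Translate so that the inner ball is centered at the origin. Every fiber of the projection lies in a $u$-ball of radius $d$. Since $L\supset(1-1/d)L+d^{-3}B^{d+u}$, every fiber over $(1-1/d)L'$ contains a $u$-ball of radius $d^{-3}$. So $\log\mathrm{vol}(L)=\log\mathrm{vol}(L')+O(u\log d)$. The same holds for $B^{d+u}$ and $B^d$. Subtracting gives $(d+u)\log r(L)=d\log r(L')+O(u\log d)$, and $|\log r(L)|\le2\log d$. ∎

**3. The Volume of $K_H$.** Under the probability distribution with density $1\pm\sigma_S$ relative to the uniform one, the mean of $(\sigma_T)_{T\in H}$ is plus or minus the $S$-th unit vector. Hence $d^{-1/2}B^d\subset K_H\subset[-1,1]^d$. Let

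$$W(a):=w(aK_H)=\mathbb E\max_\sigma\sum_{S\in H}a_SG_S\sigma_S .$$

This is a norm in $a$ which is unchanged by sign changes of the coordinates. So it is nondecreasing in each $a_S\ge0$.

We will apply Proposition 2 to the gradient of a smoothed maximum. Since $H$ may have parts of very different densities, the amount of smoothing has to vary from vertex to vertex. We begin by putting the vertices in a suitable order.

Let $m(S)$ be the largest element of $S$. Choose $\sigma_1,\sigma_2,\dots$ in turn, with $\sigma_i$ making $\sum_{m(S)=i}a_SG_S\sigma_S$ nonnegative. The Gaussians in this sum are independent of the earlier signs. Thus, for every numbering of the vertices,

$$W(a)\ge\sqrt{2/\pi}\ \sum_{i\in N}\Big(\sum_{m(S)=i}a_S^2\Big)^{1/2}.\tag{4}$$

**Proposition 4.** *If $W(a)\le1$, then the vertices can be numbered so that*
$$\sum_{S\in H}m(S)\,a_S^2\le2k^2(1+\log n).$$

*Proof:* For $v\in U\subset N$, let $D_U(v):=\sum_{S:\,v\in S\subset U}a_S^2$. Discard the edges not contained in $U$, which does not increase $W$, and order $U$ uniformly at random. Let $X_v$ be the sum of $a_S^2$ over the remaining edges whose last vertex is $v$. Then $X_v\le D_U(v)$ and $\mathbb EX_v\ge D_U(v)/k$, so $\mathbb E\sqrt{X_v}\ge\sqrt{D_U(v)}/k$. By (4),

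$$\sum_{v\in U}\sqrt{D_U(v)}\le k\sqrt{\pi/2}.$$

Now, for $i=n,n-1,\dots,1$, give the number $i$ to a vertex minimizing $D_U$, where $U$ is the set of the $i$ vertices still unnumbered. Then $\sum_{m(S)=i}a_S^2\le2k^2/i^2$. Multiply by $i$ and sum. ∎

For $\tau\in\{\pm1\}^n$, the map $z\mapsto(\tau_Sz_S)_{S\in H}$ is called a *switching*. The recursion in the next proof is of the kind used in the Parisi formula (see Guerra (2003)), applied here to blocks of vertices.

**Proposition 5.** *For each $\beta>0$ there is a smooth convex function $F:\mathbf R^H\to\mathbf R$, invariant under switchings, such that $F(0)=0$, $\nabla F(z)\in K_H$ for all $z$, and*

$$0\le\max_{x\in K_H}\langle z,x\rangle-F(z)\le(1+\log_2n)/\beta,\tag{5}$$

$$|\partial_{S_0}\partial_{S_1}\cdots\partial_{S_j}F(z)|\le j!\prod_{t=1}^j8\beta\,m(S_t)\qquad\forall\ S_0,\dots,S_j\in H.\tag{6}$$

*Proof:* Split $N$ into blocks $I_b:=\{i\in N:2^{b-1}\le i<2^b\}$, for $1\le b\le q:=1+\lfloor\log_2n\rfloor$, and let $\beta_b:=2^b\beta$. Put $F_q:=\sum_Sz_S\sigma_S$ and

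$$F_{b-1}:=\frac1{\beta_b}\log\Big(2^{-|I_b|}\sum_{(\sigma_i)_{i\in I_b}}\exp(\beta_bF_b)\Big).$$

Thus $F_b$ depends on $z$ and on the signs in the first $b$ blocks. Let $F:=F_0$. Smoothness, convexity, switching invariance and $F(0)=0$ are immediate. Each step falls short of a maximum by at most $|I_b|(\log2)/\beta_b\le1/\beta$, which gives (5).

The quantity $p_b:=2^{-|I_b|}\exp(\beta_b(F_b-F_{b-1}))$ is a probability distribution for the signs in $I_b$, given those in the earlier blocks. Draw the blocks successively from these distributions. By downward induction, $\partial_SF_b$ is the conditional mean of $\sigma_S$ given the first $b$ blocks. In particular $\nabla F\in K_H$. Also

$$\partial_S\log p_b=\beta_b(\partial_SF_b-\partial_SF_{b-1}).\tag{7}$$

This vanishes when $2^{b-1}>m(S)$, because both conditional means are then $\sigma_S$. The remaining $\beta_b$ sum to at most $4\beta m(S)$.

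Consider a rooted tree with at most $\ell$ leaves, all at depth $q$. At each node of depth $b\ge1$, draw signs for $I_b$ from $p_b$, given the signs at its ancestors. The probability of an outcome is the product of the $p_b$ over these nodes. By an *$\ell$-average* we mean the expectation of a function of the outcome which does not depend on $z$ and is at most 1 in absolute value.

Differentiating an $\ell$-average in $z_S$ inserts the sum of (7) over all non-root nodes, and there are at most $\ell$ nodes at each depth. Each conditional mean in (7) can be replaced by the value of $\sigma_S$ along a new branch, attached at the node or at its parent. (At depth $q$ no new branch is needed.) So the derivative is a linear combination of $(\ell+1)$-averages, with constant coefficients whose absolute values sum to at most $8\ell\beta m(S)$. Since $\partial_{S_0}F$ is a 1-average, (6) follows by induction. ∎

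**Theorem 6.** *There is an absolute constant $C$ such that, for every family $H$ of $d\ge2$ nonempty subsets of $N$ of size at most $k$,*

$$(1-\eta)\,\omega^*(H)\le r(K_H)\le\omega^*(H),\qquad\text{where }\ \eta:=C\,(n^2/d)^{1/(40k)}\log d .$$

*Proof:* The upper bound is Urysohn's inequality. For the lower bound, let $M:=(d/n^2)^{1/(40k)}$. We may assume that $M\ge100\log d$. Then $d>n^2$, so $k\ge3$. Also $M\le\sqrt d$, and each of $k$, $2(1+\log n)$ and $1+\log_2n$ is at most $M$.

We first choose the weights. On the positive orthant, let

$$\Psi(a):=W(a)-\frac1d\sum_S\log a_S .$$

Since $W(a)\ge\sqrt{2/\pi}\,\max_Sa_S$, this function has a minimizer $a^*$. (The same bound shows that the minimum defining $\omega^*$ is attained.) Varying the scale shows that $W(a^*)=1$. As $W$ is 1-Lipschitz in each coordinate, $a_S^*\ge1/d$ for all $S$. Number the vertices by Proposition 4, so that $\sum_Sm(S)(a^*_S)^2\le M^3$, and put

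$$a_S^\circ:=\min\Big\{a_S^*,\ \frac{M^{5/2}}{\sqrt{d\,m(S)}}\Big\}\ \ge\ \frac1d .$$

Using the monotonicity of $W$ and the inequality $\max\{0,\log x\}\le x^2$, we get

$$\Psi(a^\circ)-\Psi(a^*)\le\frac1d\sum_S\frac{d\,m(S)(a_S^*)^2}{M^5}\le M^{-2}.$$

Take $F$ from Proposition 5 with $\beta:=M^3$, so that the error in (5) is at most $M^{-2}$. We need weights that are nearly stationary for the smoothed problem. We obtain them by adding a penalty, as in the variational principle of Ekeland (1974). For $s\in\mathbf R^H$, write $a_S:=a_S^\circ\exp(s_S)$ and

$$\Theta(s):=\mathbb EF(aG)-\frac1d\sum_S\log a_S+\frac{|s|^2}{2d}.$$

Then $\Theta(0)\le\Psi(a^*)+M^{-2}$, while $\Theta(s)\ge\Psi(a^*)-M^{-2}+|s|^2/(2d)$. So $\Theta$ has a minimizer $s$, and

$$|s|^2\le4d/M^2.\tag{8}$$

Fix this $s$ and the corresponding $a$. Let $f$ be the gradient of $g\mapsto F(ag)$, which takes its values in $aK_H$. We verify the hypotheses of Proposition 2 for $f$ and $aK_H$.

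The tensor $A_j$ is symmetric, with entries indexed by tuples $(S_0,\dots,S_j)$ of edges. The switching that changes the sign of one vertex preserves both $F$ and the law of $G$. Hence an entry vanishes unless the tuple is *even*, meaning that each vertex lies in an even number of its members. In particular, $A_0=0$ and $A_1$ is diagonal. Integration by parts and stationarity of $\Theta$ give

$$(A_1)_{SS}=\mathbb E\,G_Sf_S(G)=(1-s_S)/d.\tag{9}$$

By (8), the second condition of (3) holds. By convexity, $F(ag)\le\langle f(g),g\rangle$, so (5), (8) and (9) yield

$$W(a)\le\frac1d\sum_S(1-s_S)+M^{-2}\le1+3/M.\tag{10}$$

Since $|f_S|\le a_S$, equation (9) shows that $a_S\ge1/d$ when $s_S\le0$. When $s_S>0$ we have $a_S\ge a_S^\circ\ge1/d$. Hence $aK_H\supset d^{-2}B^d$.

It remains to bound the higher terms. By convexity, the left side of (9) is nonnegative. So $s_S\le1$, and therefore $a_S\le M^3/\sqrt{d\,m(S)}$. Arrange a tuple so that $m(S_0)$ is largest. By (6), its entry in $A_j$ has absolute value at most

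$$j!\,\Big(\frac{8M^6}{\sqrt d}\Big)^{j+1}\Big(\frac{m(S_1)\cdots m(S_j)}{m(S_0)}\Big)^{1/2}\le j!\,\Big(\frac{M^7}{\sqrt d}\Big)^{j+1}n^{(j-1)/2}.$$

The number of even tuples is $\mathbb E(\sum_S\sigma_S)^{j+1}$, where $\sigma$ is uniform. The inequality of Bonami (1970) says that a polynomial $p$ of degree at most $k$ in uniform signs has $\|p\|_\ell\le(\ell-1)^{k/2}\|p\|_2$ for $\ell\ge2$. So there are at most $(j^kd)^{(j+1)/2}$ even tuples. For $2\le j\le M^2$, we obtain

$$\frac{d\,|A_j|^2}{j!}\le M^{(k+16)(j+1)}\Big(\frac n{\sqrt d}\Big)^{j-1}\le M^{(48-17k)(j-1)}\le M^{-3(j-1)}.$$

Here we used $j+1\le3(j-1)$, $n/\sqrt d=M^{-20k}$ and $k\ge3$. The last condition of (3) follows.

Proposition 2 and (10) now give $r(aK_H)\ge(1-O((\log d)/M))\,\omega(aK_H)$. Dividing both sides by the geometric mean of the $a_S$ completes the proof. ∎

**Corollary 7.** *Let $a$ attain $\omega^*(H)$, and let $\eta$ be as in Theorem 6. Every convex body $Q\supset K_H$ satisfies*

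$$\frac{\mathbb E\max_{x\in Q}\langle aG,x\rangle}{\mathbb E\max_{x\in K_H}\langle aG,x\rangle}\ge(1-\eta)\Big(\frac{\mathrm{vol}(Q)}{\mathrm{vol}(K_H)}\Big)^{1/d}$$

*and $\bar h(aQ,aK_H)\ge\rho(Q,K_H)-\eta\,\omega^*(H)$.*

*Proof:* Combine Theorem 6 with $\omega(aQ)\ge r(aQ)=r(Q)$. ∎

**4. The Volume of $P_H$.** We now return to 0/1 variables. Let $\bar k$ be the mean size of an edge of $H$.

**Corollary 8.** *Fix $k$ and $\epsilon>0$, and let $n\to\infty$ with $d\ge n^{2+\epsilon}$. If $H$ is down-closed, or if $k=3$, then $r(P_H)\sim2^{-\bar k}\omega^*(H)$.*

*Proof:* With $x_i=(1+\sigma_i)/2$, we have $\prod_{i\in S}x_i=2^{-|S|}\sum_{T\subset S}\sigma_T$. For down-closed $H$ this is a triangular affine map of $K_H$ onto $P_H$, so

$$r(P_H)=2^{-\bar k}\,r(K_H),\tag{11}$$

and Theorem 6 applies.

If $k=3$, then $H$ extends to a down-closed family $H'$ by adding at most $n^2$ edges, and the mean edge sizes of both families tend to 3. The inverse of the triangular map for $H'$ has absolute row sums at most 27, so $P_{H'}$ contains a ball of radius $\Omega(1/d)$. By Lemma 3, $r(P_H)\sim r(P_{H'})$ and $r(K_H)\sim r(K_{H'})$. Now use (11) for $H'$ and Theorem 6 for $H$. ∎

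Up to a factor depending only on $k$, the volume radius can be read directly from $H$. The *core number* $c(S)$ is the largest $c$ such that $S$ belongs to a subfamily in which every covered vertex lies in at least $c$ edges. Let $\bar c$ be the geometric mean of the core numbers of the edges.

**Corollary 9.** *Fix $k$ and $\epsilon>0$. If $d\ge n^{2+\epsilon}$ and $n$ is sufficiently large, then*
$$3/\sqrt{\bar c}\ \le\ \mathrm{vol}(K_H)^{1/d}\ \le\ 10\sqrt{k/\bar c}.$$

*Proof:* Let $W^*$ be the minimum of $W(a)$ subject to $\prod_Sa_S=1$. By Theorem 6 and Stirling's formula, $\mathrm{vol}(K_H)^{1/d}\sim\sqrt{2\pi e}\,W^*/d$. It therefore suffices to prove that

$$\sqrt{2/\pi}\ \le\ W^*\sqrt{\bar c}/d\ \le\ \sqrt{8k\log2}.$$

Number the vertices from $n$ downward by repeatedly deleting a vertex of least degree, together with its edges. If $\delta_i$ edges have $m(S)=i$, then each of them has $c(S)\ge\delta_i$. By (4) and the Cauchy–Schwarz inequality, $W(a)\ge\sqrt{2/\pi}\sum_Sa_S/\sqrt{c(S)}$. The arithmetic-geometric mean inequality gives the lower bound.

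For $b\ge0$, let $d_b$ count the edges with $2^b\le c(S)<2^{b+1}$, and let $U_b$ be the union of the edges with $c(S)\ge2^b$. A vertex of $U_b\setminus U_{b+1}$ lies in at least $2^b$ of the edges counted by $d_b$. So $2^b|U_b\setminus U_{b+1}|\le kd_b$, and $\sum_b2^b|U_b|\le2kd$. Take $a_S:=\sqrt{c(S)}$, and maximize separately over the edges of each class $b$. This gives

$$W(a)\le\sum_b\big(2^{b+2}d_b|U_b|\log2\big)^{1/2}\le d\sqrt{8k\log2}.$$

Dividing $a$ by $\sqrt{\bar c}$ gives the upper bound. ∎

For complete families we can identify the constant. The *ground-state energy* of the Ising $k$-spin model is

$$\gamma_k:=\lim_{n\to\infty}n^{-(k+1)/2}\ \mathbb E\max_\sigma\sum_{i_1,\dots,i_k\in N}G_{i_1\cdots i_k}\sigma_{i_1}\cdots\sigma_{i_k}.$$

The limit exists and is given by Parisi's variational formula (Panchenko (2014), Auffinger and Chen (2017)).

**Theorem 10.** *For fixed $k\ge3$,*

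$$r(P_{n,k})\sim2^{-k}\gamma_k\sqrt n .$$

*Equivalently, with $D:=\dim P_{n,k}$,*
$$\mathrm{vol}(P_{n,k})^{1/D}\sim2^{-k}\gamma_k\sqrt{2\pi e\,k!}\ n^{-(k-1)/2}.$$

*If instead $k\to\infty$ with $k\le n^{1/50}$, then $r(P_{n,k})\sim2^{-k}\sqrt{2n\log2}$.*

*Proof:* Let $H$ consist of all $k$-sets, so that $(n/k)^k\le d\le n^k$. Among all nonempty sets of size at most $k$, those outside $H$ form a fraction $O(k/n)$, and the mean size is $k-O(k/n)$. By (11) and Lemma 3, $r(P_{n,k})\sim2^{-k}r(K_H)$. In both ranges of $k$, the error in Theorem 6 satisfies

$$\eta\le C\,(kn^{2/k-1})^{1/40}\,k\log n\to0 .$$

Since $W$ is convex and nondecreasing, it is convex as a function of the logarithms of the weights. Averaging these logarithms over all permutations of $N$ shows that equal weights attain $\omega^*(H)$. Thus $r(K_H)\sim\mathbb E\max_\sigma X_\sigma$, where $X_\sigma:=d^{-1/2}\sum_SG_S\sigma_S$.

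Comparing sampling with and without replacement, we see that $\mathbb EX_\sigma X_\tau$ is within $k^2/n$ of $(\langle\sigma,\tau\rangle/n)^k$. The latter is the covariance of the $k$-spin model, normalized to have variance 1. Adding independent Gaussians of variance $k^2/n$ to either process makes its increments dominate those of the other. By the Sudakov–Fernique inequality, the two expected maxima differ by $O(k)$. This settles the case of fixed $k$.

In general, $\mathbb E\max_\sigma X_\sigma\le\sqrt{2n\log2}$. Given $\epsilon>0$, greedy selection yields, for some $\delta>0$ and all large $n$, at least $2^{(1-\epsilon)n}$ sign vectors with pairwise $|\langle\sigma,\tau\rangle|\le(1-\delta)n$. If $k\to\infty$, their covariances are at most $(1-\delta)^k+k^2/n=o(1)$. Comparison with independent Gaussians gives $\mathbb E\max_\sigma X_\sigma\ge(1-o(1))\sqrt{2(1-\epsilon)n\log2}$. ∎

**Example 11.** The exponent 2 in the condition $d\ge n^{2+\epsilon}$ cannot be lowered. Let $H$ be the complete graph. Equal weights are again optimal, so (4) gives

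$$\omega^*(H)\ge\Big(\frac4{3\sqrt\pi}-o(1)\Big)\sqrt n .$$

On the other hand, $K_H$ lies in the set of $n\times n$ correlation matrices, whose volume has logarithm $-\frac{n^2}4\log\frac n{2\pi\sqrt e}+o(n^2)$ (see Hansen (2026)). Hence $r(K_H)\le(e^{-1/4}+o(1))\sqrt{n/2}$, and $r(K_H)<\frac34\,\omega^*(H)$ for large $n$. ∎

**5. Quadratic Assignment.** For a permutation $\pi$ of $N$, form the 0/1 vector indexed by $(i,j,i',j')$ with $i<j$ and $i'\ne j'$, whose entry is 1 when $\pi(i)=i'$ and $\pi(j)=j'$. The convex hull of these vectors is the *quadratic assignment polytope* $\mathrm{QAP}_n$ (see Jünger and Kaibel (2001); we omit the assignment variables, which are linear functions of these). Its volume is taken in its affine hull. The symmetric group will take over the role of switching.

Let $R_0,R_1,R_2$ be the orthogonal irreducible representations of the symmetric group for the partitions $(n-1,1)$, $(n-2,2)$ and $(n-2,1,1)$. If $\pi$ has $p$ fixed points and $q$ two-cycles, their characters are

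$$\chi_0=p-1,\qquad\chi_1=\tfrac12p(p-3)+q,\qquad\chi_2=\tfrac12(p-1)(p-2)-q.$$

Let $m_i$ be their degrees, so that $m_1\sim m_2\sim n^2/2$. The inner product of the vertices for $\pi$ and $\tau$ is $\binom p2=\frac12+\chi_0+\frac12(\chi_1+\chi_2)$, evaluated at $\pi^{-1}\tau$. Hence $\mathrm{QAP}_n$ is isometric to the convex hull of the points $(R_0(\pi),x(\pi))$, where

$$x(\pi):=(R_1(\pi),R_2(\pi))/\sqrt2 .$$

By Schur orthogonality, a uniformly chosen such point has mean zero and covariance at least $n^{-2}I$. Its norm is at most $n$. A mean-zero variable $Z\ge-n$ with maximum $b$ has $\mathbb E(b-Z)(Z+n)\ge0$, so $b\ge\mathbb EZ^2/n$. The hull therefore contains the centered ball of radius $n^{-3}$.

Let $K$ be the convex hull of the $x(\pi)$. Its dimension is $d:=m_1^2+m_2^2\sim n^4/2$, and $r(\mathrm{QAP}_n)\sim r(K)$ by Lemma 3. A positive pair $a=(a_1,a_2)$ acts by scaling the two components. We write $|ax|$ for the common norm of the $ax(\pi)$, and put $\Lambda:=\log n!$. The next lemma is a standard second-moment computation (compare Du, Gong and Huang (2023)).

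**Lemma 12.** *Uniformly in $a$, we have $w(aK)\sim|ax|\sqrt{2\Lambda}$.*

*Proof:* Only the lower bound needs proof. The standard Gaussians $Z_\pi:=\langle G,ax(\pi)\rangle/|ax|$ have correlations that are convex combinations of $\chi_1/m_1$ and $\chi_2/m_2$. So two permutations agreeing in exactly $\theta n$ places have correlation $\theta^2+O(1/n)$. The number of such pairs is at most $n!^2/(\theta n)!=\exp((2-\theta+o(1))\Lambda)$.

Let $Y$ count the $\pi$ with $Z_\pi\ge\sqrt{2\Lambda}$. Then $\mathbb EY\ge e^{-o(\Lambda)}$. By the tail bound for $Z_\pi+Z_\tau$, a pair as above contributes at most $\exp(-2\Lambda/(1+\theta^2)+o(\Lambda))$ to $\mathbb EY^2$. Since

$$2-\theta-\frac2{1+\theta^2}=-\frac{\theta(1-\theta)^2}{1+\theta^2}\le0,$$

we get $\mathbb EY^2\le e^{o(\Lambda)}$. Thus $Y>0$ with probability at least $e^{-o(\Lambda)}$. By Gaussian concentration, $\max_\pi Z_\pi$ exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. Its mean is therefore at least $(1-o(1))\sqrt{2\Lambda}$. ∎

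**Theorem 13.** $r(\mathrm{QAP}_n)\sim\sqrt{2(\log n)/n}$.

*Proof:* As $|x|^2\sim n^2/2$, we must show that $r(K)\sim|x|\sqrt{2\Lambda/d}$. Urysohn's inequality and Lemma 12 give the upper bound.

Let $M:=n^{1/40}$, $\beta:=M\Lambda$, and

$$F(z):=\frac1\beta\log\Big(\frac1{n!}\sum_\pi\exp\big(\beta\langle z,x(\pi)\rangle\big)\Big),$$

which is within $1/M$ of $\max_\pi\langle z,x(\pi)\rangle$. Choose $a$ to minimize $\mathbb EF(aG)-(m_1^2\log a_1+m_2^2\log a_2)/d$; a minimizer exists by Lemma 12. Let $f$ be the gradient of $g\mapsto F(ag)$, which takes its values in $aK$.

Pairs of permutations act on $\mathbf R^d$ by left and right multiplication, and the tensors $A_j$ are invariant. The two components are irreducible and inequivalent under this action. So $A_0=0$, and $A_1$ is a scalar on each component. Stationarity says that the trace of $A_1$ on component $i$ is $m_i^2/d$, whence $A_1=I/d$. As in (10), $w(aK)\le1+1/M$. By Lemma 12, $|ax|^2\le1/\Lambda$ for large $n$. Integration by parts also gives $1/3\le m_i^2/d\le a_i|x|\sqrt d\le a_in^3$, so $aK\supset d^{-2}B^d$ for large $n$.

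The value $f(g)$ is the mean of a vertex $y$ of $aK$ drawn with probability proportional to $\exp(\beta\langle g,y\rangle)$. Differentiating an expectation over $\ell$ independent such vertices inserts the factor $\beta(y_1+\dots+y_\ell-\ell y_{\ell+1})$. Hence $A_j$ is a linear combination of tensor products of $j+1$ vertices, with coefficients whose absolute values sum to at most $(2\beta)^jj!$. In $\langle A_j,A_j\rangle$, average the second factor over the group and apply Hölder's inequality. With $\pi$ uniform, we get

$$|A_j|^2\le(2\beta)^{2j}\,j!^2\ \mathbb E\,|\langle ax(\mathrm{id}),ax(\pi)\rangle|^{j+1}.$$

The factorial moments of $p$ and $q$ are at most 1, so $\|p\|_\ell\le\ell$ and $\|q\|_\ell\le\ell$ for every positive integer $\ell$. Since $|\chi_i|\le p^2+q+1$, we have $\|\chi_i/m_i\|_\ell\le15\ell^2/n^2$ for $i=1,2$, $\ell\ge2$ and large $n$. For $2\le j\le M^2$, it follows that

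$$\frac{d\,|A_j|^2}{j!}\le n^4(2M\Lambda)^{2j}\,j!\,\Big(\frac{15(j+1)^2}{\Lambda n^2}\Big)^{j+1}\le\Big(\frac{M^{27}\Lambda}{n^2}\Big)^{j-1}\le M^{-3(j-1)}.$$

Proposition 2 and Lemma 12 now give

$$r(aK)\ge(1-o(1))\,w(aK)/\sqrt d\sim|ax|\sqrt{2\Lambda/d}.$$

Finally, by the arithmetic-geometric mean inequality,

$$\frac{r(aK)}{r(K)}\le\Big(\frac{m_1^2a_1^2+m_2^2a_2^2}d\Big)^{1/2}\sim\frac{|ax|}{|x|}.$$

The lower bound follows. ∎

**6. Further Directions.** For fixed $k$, Theorem 6 gives $r(K_H)\sim\omega^*(H)$ as soon as $d/n^2$ exceeds a suitable power of $\log n$, while Example 11 has $d/n^2\to1/2$. We do not know whether $d/n^2\to\infty$ is enough. For $k\ge4$, our results on $P_H$, as opposed to $K_H$, require $H$ to be down-closed, because switching need not preserve $P_H$ otherwise. It would also be of interest to determine $r(P_{n,k})$ when $k$ is proportional to $n$.

**References**

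[1] A. Auffinger and W.-K. Chen (2017), Parisi formula for the ground state energy in the mixed $p$-spin model, *Annals of Probability* **45**, 4617-4631.

[2] D. Avis, L. Devroye and A. Deza (2026), On the volumes of the elliptope, metric polytope, and cut polytope, arXiv:2604.16735.

[3] A. Bonami (1970), Étude des coefficients de Fourier des fonctions de $L^p(G)$, *Annales de l'Institut Fourier* **20**, 335-402.

[4] S. Chatterjee (2023), Spin glass phase at zero temperature in the Edwards-Anderson model, arXiv:2301.04112. (The use of sign changes to make Hermite coefficients vanish, as in the proof of Theorem 6, is taken from this paper.)

[5] A. Del Pia and A. Khajavirad (2017), A polyhedral study of binary polynomial programs, *Mathematics of Operations Research* **42**, 389-410.

[6] H. Du, S. Gong and R. Huang (2023), The algorithmic phase transition of random graph alignment problem, arXiv:2307.06590.

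[7] I. Ekeland (1974), On the variational principle, *Journal of Mathematical Analysis and Applications* **47**, 324-353.

[8] O. Giladi, J. Prochno, C. Schütt, N. Tomczak-Jaegermann and E. Werner (2017), On the geometry of projective tensor products, *Journal of Functional Analysis* **273**, 471-495.

[9] F. Guerra (2003), Broken replica symmetry bounds in the mean field spin glass model, *Communications in Mathematical Physics* **233**, 1-12.

[10] P.R. Hansen (2026), Correlation matrices in high dimensions: Volume, spectrum, and extremes, arXiv:2608.04162.

[11] M. Jünger and V. Kaibel (2001), The QAP-polytope and the star transformation, *Discrete Applied Mathematics* **111**, 283-306.

[12] C.-W. Ko, J. Lee and E. Steingrímsson (1997), The volume of relaxed Boolean-quadric and cut polytopes, *Discrete Mathematics* **163**, 293-298.

[13] J. Lee (2026), Exact volume computation for Boolean quadric polytopes of series-parallel graphs, arXiv:2610.00734.

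[14] J. Lee and W.D. Morris (1994), Geometric comparison of combinatorial polytopes, *Discrete Applied Mathematics* **55**, 163-182.

[15] J. Lee and D. Skipper (2020), Volume computation for sparse Boolean quadric relaxations, *Discrete Applied Mathematics* **275**, 79-94.

[16] I. Nourdin and G. Peccati (2012), "Normal Approximations with Malliavin Calculus", Cambridge University Press.

[17] D. Panchenko (2014), The Parisi formula for mixed $p$-spin models, *Annals of Probability* **42**, 946-958.

[18] G. Pisier (1989), "The Volume of Convex Bodies and Banach Space Geometry", Cambridge University Press.

[19] R. Schneider (2014), "Convex Bodies: The Brunn-Minkowski Theory", second edition, Cambridge University Press.

[20] E. Speakman, H. Yu and J. Lee (2017), Experimental validation of volume-based comparison for double-McCormick relaxations, in: Proceedings of CPAIOR 2017; arXiv:1608.02527.
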